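# A Near-Exponential Round Lower Bound for Exact Garbled Hadamard Encryption of Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed linear regression can be run on encrypted data by rotating the system of equations before sharing it. Charalambides, Mahdavifar, Pilanci and Hero proposed a fast rotation for this purpose, the *garbled Hadamard transform*. We ask how much security is gained by composing independent copies of it. We consider rational data with $N$ randomly ordered rows, for $N$ a large power of two, and an adversary who sees the whole encrypted matrix in exact arithmetic. For every such dataset of rank $d$, with $\log^3N\le d\le N^{1/3}$, a polynomial-time ciphertext-only attack removes up to $2^{\Omega(\log^2N+d/\log^2N)}$ rounds with high probability, and returns the samples up to order and signs. In particular, no polynomial number of rounds hides such data. Rank $\log^2N$ suffices against $o(N^{1/3})$ rounds. The attack reads each round's key from Reed–Muller codes which that round leaves in the column space.

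## I. Introduction

Orthonormal transformations preserve the least squares objective, so servers can compute gradients on rotated data without knowing the rotation. Charalambides, Mahdavifar, Pilanci and Hero [1] built a straggler-resilient regression scheme on this observation. Their fast rotation is the garbled Hadamard transform $\mathbf P\hat{\mathbf H}\mathbf D$, where $\mathbf D$ is a secret diagonal sign matrix, $\hat{\mathbf H}$ is the normalized $N\times N$ Walsh–Hadamard matrix, and $\mathbf P$ is a secret permutation. They state that it is computationally secure [1, Theorem 5], and ask whether other structured matrices are both fast and secure.

The natural way to strengthen this cipher is to iterate it. Each round costs $O(N\log N)$ operations per column and adds about $N\log N$ key bits. For other purposes, a few rounds already imitate a random rotation: three randomized Hadamard transforms are used in nearest neighbor search [2], and two give subspace embeddings of optimal dimension at constant failure probability [3].

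We show that encryption behaves very differently. Our results assume that:

1. the data are rational, as all fixed-point and floating-point data are, and the samples are listed in random order;
2. the encryption is computed exactly;
3. the adversary observes every encoded block, as an eavesdropper or a coalition of all servers does.

Let $N$ be a large power of two, and let the data have rank $d$ between $\log^3N$ and $N^{1/3}$. Then $2^{\Omega(\log^2N+d/\log^2N)}$ rounds are necessary to keep the samples from an efficient adversary. By comparison, $d/\log N$ rounds already take order $Nd^2$ operations, the cost of solving the regression directly. The bound holds for every dataset of the given rank, and the adversary needs no known plaintext and no statistical model.

The attack looks at the integer vectors in the column space of the ciphertext, and reduces them modulo 2. One random round squeezes the resulting binary code between two Reed–Muller codes, however many rounds came before. Comparing the codes of two nested sets of columns reveals the last permutation, and the residues modulo 4 then reveal the last signs. The rounds can therefore be removed one at a time.

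Several earlier ideas are related to ours. The connection between Hadamard-type lattices and Reed–Muller codes is classical [4]. Permuted Reed–Muller codes were attacked by Minder and Shokrollahi [5] and by Chizhov and Borodin [6], and we borrow the use of coordinatewise products of codes from that literature [6], [7]. There the code is a public key, whereas our adversary must extract it from encrypted data and obtains it only up to missing or spurious dimensions. Removing factors by inspecting residues is also the principle of exact quantum circuit synthesis [8], [9], which starts from the matrix itself. We see only its action on a few unknown vectors.

Attacks on general rotation-based encryption in [10] use known records or a sample from the data distribution, and the attack on shuffled linear layers in [11] uses chosen queries. Kac's walk is another candidate fast pseudorandom rotation [12], [13]; our results do not apply to it. We know of no published superpolynomial lower bound on the number of garbled Hadamard rounds.

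Section II describes the cipher and the codes we attach to it. Section III gives a deterministic algorithm for removing one round, and Section IV bounds the probability that it applies. Section V contains the lower bound, and Section VI concludes. Proofs are in the appendices.

## II. Garbled Coded Regression

### A. The Iterated Cipher

Logarithms are to base 2. Let $N=2^n$, and index rows by $\{0,1\}^n$. Put $\mathbf H_{u,x}=(-1)^{u\cdot x}$ and $\hat{\mathbf H}=\mathbf H/\sqrt N$, so that $\mathbf H^2=N\mathbf I$. By $\mathcal S_N$ we denote the group of signed permutation matrices.

In [1], the central server encrypts a data matrix $\mathbf A$ and labels $\mathbf b$ as $(\mathbf\Pi\mathbf A,\mathbf\Pi\mathbf b)$, for an orthonormal $\mathbf\Pi$, and sends one block of rows to each server. As in the proof of [1, Theorem 5], our adversary observes $\mathbf\Pi\mathbf A$.

**Definition 1.** The *$t$-round garbled transform* is
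$$\mathbf\Pi=\mathbf S_t\hat{\mathbf H}\mathbf S_{t-1}\cdots\mathbf S_1\hat{\mathbf H}\mathbf S_0,$$
where $\mathbf S_0,\dots,\mathbf S_{t-1}$ are independent and uniform in $\mathcal S_N$, and $\mathbf S_t\in\mathcal S_N$ is arbitrary.

A product of $t$ independent transforms $\mathbf P\hat{\mathbf H}\mathbf D$, applied to randomly ordered samples, has this form. Since $\mathbf S_0$ is uniform, the most an adversary can learn is $\mathbf A$ up to the order and signs of its rows.

### B. Reed–Muller Codes and the Hadamard Matrix

For $I\subseteq\{1,\dots,n\}$, write $u^I=\prod_{i\in I}u_i$. The Reed–Muller code $\mathrm{RM}_k\subseteq\mathbb F_2^N$ is spanned by the monomials with $|I|\le k$, and has dimension
$$\nu_k=\sum_{i\le k}\binom ni .$$
For $k<n$, its minimum distance is $2^{n-k}$ and its dual is $\mathrm{RM}_{n-k-1}$ [14, Ch. 13]. Products of vectors are coordinatewise. For $j\le l<n$,
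$$c\cdot\mathrm{RM}_j\subseteq\mathrm{RM}_l\quad\Longrightarrow\quad c\in\mathrm{RM}_{l-j},\tag{1}$$
since such a $c$ is orthogonal to all monomials of degree at most $j+n-l-1$.

Every $y\in\mathbb Z^N$ has a unique expansion $y(u)=\sum_I y_Iu^I$ with integer coefficients. From $(-1)^{u\cdot x}=\prod_i(1-2u_ix_i)$ we get
$$(\mathbf Hf)_I=(-2)^{|I|}M_I(f),\qquad\text{where}\quad M_I(f)=\sum_x x^If(x).\tag{2}$$
High-degree coefficients of $\mathbf Hf$ are thus divisible by high powers of two. Accordingly, we define
$$\Lambda_k=\big\{y\in\mathbb Z^N:\ 2\mid y_I\text{ for }|I|=k+1,\ \ 4\mid y_I\text{ for }|I|\ge k+2\big\}.$$

### C. The Code of a Subspace

For a subspace $V\subseteq\mathbb Q^N$, let $L(V)=V\cap\mathbb Z^N$, and let $C(V)$ be the reduction of $L(V)$ modulo 2. Since $L(V)\cap2\mathbb Z^N=2L(V)$, we have $\dim C(V)=\dim V$. A signed permutation of $V$ only permutes the coordinates of $C(V)$.

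**Definition 2.** The subspace $V$ is *$k$-smooth* if $L(V)\subseteq\Lambda_k$, and *$k$-full* if $\mathrm{RM}_k\subseteq C(V)$. A binary code is *$\Delta$-spread* if all its nonconstant words have weight in $[\Delta,N-\Delta]$.

If $V$ is $k$-smooth then $C(V)\subseteq\mathrm{RM}_k$, so $C(V)$ is $2^{-k}N$-spread.

Let $\mathcal G\subseteq\mathcal S_N$ be the group of maps $(\mathbf Gy)(u)=(-1)^{\ell(u)}y(\phi(u))$, where $\ell\in\mathrm{RM}_1$ and $\phi$ is an invertible affine map of $\mathbb F_2^n$. The next lemma shows that it suffices to find each round key up to $\mathcal G$.

**Lemma 1.** *If $\mathbf G\in\mathcal G$, then $\mathbf H^{-1}\mathbf G\mathbf H\in\mathcal S_N$. Moreover, $\mathbf G$ preserves $k$-smoothness and $k$-fullness.*

## III. Peeling One Round

Multiplication by a word $c$ sends $\mathrm{RM}_r$ into $\mathrm{RM}_{r+1}$ exactly when $c$ is affine. The adversary will not have these two codes, but it will have a large subcode of the first and a small extension of the second.

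**Definition 3.** Let $1\le r<k\le n-3$ and $0\le 2s<\binom{n-k+r-1}{r}$. A pair $V\subseteq V'$ with
$$\dim V=\nu_r-s,\qquad\dim V'=\nu_{r+1}+s$$
is *$(r,k,s)$-readable* if:

- (a) $V$ is $r$-smooth;
- (b) $V'$ is $(r+1)$-full;
- (c) $V'$ is $k$-smooth;
- (d) $V$ is $(r-1)$-full, in case $r\ge2$.

The bound on $s$ ensures that the missing and spurious dimensions do no harm.

**Lemma 2.** *Let $(V,V')$ be $(r,k,s)$-readable. If $c\in\mathrm{RM}_{k-r+1}$ and $c\cdot C(V)\subseteq C(V')$, then $c\in\mathrm{RM}_1$.*

> **Algorithm 1: Peeling**
>
> **Input:** a rational matrix $\mathbf Y$ with $N$ rows, and parameters $(r,k,s)$.
>
> **Output:** $\mathbf T\in\mathcal S_N$, or failure if a step is impossible.
>
> 1. Let $W$ and $W'$ be the spans of the first $\nu_r-s$ and the first $\nu_{r+1}+s$ columns of $\mathbf Y$. Compute bases of $L(W)$ and $L(W')$.
> 2. Compute $R=\{c\in C(W'):\ c\cdot C(W)\subseteq C(W')\}$.
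> 3. Choose a basis $\mathbf 1,c_1,\dots,c_n$ of $R$. Let $\mathbf Q$ be the permutation which moves row $i$ to position $(c_1(i),\dots,c_n(i))$.
> 4. Find a diagonal sign matrix $\mathbf E$ with $\mathbf E\mathbf QL(W)\subseteq\Lambda_r$ and $\mathbf E\mathbf QL(W')\subseteq\Lambda_k$.
> 5. Return $\mathbf T=\mathbf E\mathbf Q$.

**Proposition 1.** *Algorithm 1 runs in polynomial time. Suppose that $(W,W')=(\mathbf SV,\mathbf SV')$, where $(V,V')$ is $(r,k,s)$-readable and $\mathbf S\in\mathcal S_N$ is arbitrary. Then the algorithm returns $\mathbf T$ with $\mathbf T\mathbf S\in\mathcal G$.*

Steps 2 and 4 are both linear systems over $\mathbb F_2$, and the proof applies Lemma 2 once to each.

## IV. The Codes Produced by a Random Round

We now show that the output of a round is usually readable. For a binary word $c$, let $z_c$ be a uniformly random word of the same weight.

**Lemma 3.** *Let $W\subseteq\mathbb Q^N$ have dimension $m\ge1$, let $1\le k\le n-3$, and let $\mathbf S$ be uniform in $\mathcal S_N$. Fix an $(m-1)$-dimensional subcode $C_0\subseteq C(W)$ whose words have even weight. With both sums taken over nonconstant words,*
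$$\Pr[\mathbf H\mathbf SW\text{ is not }k\text{-smooth}]\le2^{m-\nu_k}+\sum_{c\in C(W)}\Pr[z_c\perp\mathrm{RM}_k],\tag{3}$$
$$\Pr[\mathbf H\mathbf SW\text{ is not }k\text{-full}]\le2^{\nu_k-m}+\sum_{g\in\mathrm{RM}_k}\Pr[z_g\perp C_0].\tag{4}$$

We bound the summands with three standard estimates from coding theory.

**Lemma 4.** *Let $z$ be uniform among the words of weight $w$, where $0<w<N$, and put $p=\min(w,N-w)/N$. For a binary linear code $\mathcal C$ of dimension $m$, the probability that $z\perp\mathcal C$ is at most:*

- *(i) $2^{1-m}+(N+1)e^{-p\Delta}$, if $\mathcal C$ is $\Delta$-spread;*
- *(ii) $2(m+1)(1-p)^m$, if $m^2\le N/2$;*
- *(iii) $(1+N/(2h))^{-h}$, where $h=2^k-1$, if $\mathcal C=\mathrm{RM}_k$ and $1\le k<n$.*

Since $\nu_k\ge2^k$, inequality (3) and part (iii) give, for every $W$ and $k$ as in Lemma 3,
$$\Pr[\mathbf H\mathbf SW\text{ is not }k\text{-smooth}]\le3\cdot2^{m-2^k}.\tag{5}$$

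The first round acts on the data, whose code is arbitrary. The next proposition covers this case.

**Proposition 2.** *Let $n$ be sufficiently large, $k_0=\lceil2\log n\rceil$ and $s_0=\lfloor2n/5\rfloor$. Let $W\subseteq W'$ be any rational subspaces of dimensions $\nu_1-s_0$ and $\nu_2+s_0$. For uniform $\mathbf S\in\mathcal S_N$, the pair $(\mathbf H\mathbf SW,\mathbf H\mathbf SW')$ is $(1,k_0,s_0)$-readable, except with probability at most $\frac12N^{-1/3}$.*

Later rounds act on the output of an earlier round, whose code is spread by (5). This makes their failure probability far smaller.

**Proposition 3.** *In the setting of Lemma 3, suppose that $C(W)$ is $\Delta$-spread and that*
$$(N+1)\exp(-2^{-k}\Delta)\le2^{-\max(m,\nu_k)}.\tag{6}$$
*Then $\mathbf H\mathbf SW$ fails to be $k$-smooth with probability at most $4\cdot2^{m-\nu_k}$, and fails to be $k$-full with probability at most $6\cdot2^{\nu_k-m}$.*

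## V. The Round Lower Bound

Applying Algorithm 1 repeatedly gives our main result.

**Theorem 1.** *Let $N=2^n$, with $n$ larger than an absolute constant. Let $\mathbf A\in\mathbb Q^{N\times d}$ have rank at least $\rho$, and let $\mathbf\Pi$ be the $t$-round garbled transform. There is a deterministic algorithm which takes $t$, $\rho$ and the exact rational matrix $\mathbf Y=N^{t/2}\mathbf\Pi\mathbf A$, and runs in time polynomial in $t$ and the bit length of $\mathbf Y$. It finds an orthonormal $\mathbf\Pi'$ with $\mathbf\Pi'\mathbf\Pi\in\mathcal S_N$, except with probability at most:*

- *(a) $t\,N^{-1/3}$, if $\rho=n^2$;*
- *(b) $N^{-1/3}+t\cdot2^{-(n^2+\rho/n^2)/40}$, if $n^3\le\rho\le N^{1/3}$.*

*On success, $\mathbf\Pi'(\mathbf\Pi\mathbf A)$ equals $\mathbf A$ up to the order and signs of its rows.*

Taking $\rho=d$ in part (b) gives the lower bound.

**Corollary 1.** *In the setting of Theorem 1, let $\mathbf A$ have rank $d$, with $\log^3N\le d\le N^{1/3}$. If the attack fails with probability at least $1/2$, then*
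$$t\ge\tfrac14\cdot2^{(\log^2N+d/\log^2N)/40}.$$

Data of larger rank are covered by taking $\rho=\lfloor N^{1/3}\rfloor$, which gives $t\ge2^{N^{1/3-o(1)}}$.

The matrix $\mathbf\Pi'$ is an equivalent decryption key. It also decrypts the labels, and anything else encrypted under $\mathbf\Pi$, whether rational or not. If one feature is known to be positive, for instance an intercept, the signs can be corrected too. The adversary then holds exactly the original multiset of samples.

**Remark 1.** For $t=1$, the permutation $\mathbf P$ of [1] is our $\mathbf S_1$, which is arbitrary. The guarantee of [1, Theorem 5] therefore does not protect a randomly ordered rational dataset of rank at least $n^2$ from an adversary who sees $\mathbf\Pi\mathbf A$ exactly. The argument given there relies on the pseudorandomness of $\mathbf P$. Even a truly random permutation can be read off, up to $\mathcal G$, when the rows it permutes carry their own labels.

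**Remark 2.** If $\mathbf A$ has integer entries, so does $N^{t/2}\mathbf\Pi\mathbf A$. Entrywise errors in $\mathbf\Pi\mathbf A$ below $N^{-t/2}/2$ can then be removed by rounding. Theorem 1 says nothing about coarser rounding or larger noise.

## VI. Concluding Remarks and Future Work

We showed that iteration cannot make the garbled Hadamard transform both efficient and secure when the exact ciphertext of randomly ordered rational data of rank at least $\log^3N$ is exposed. The obstruction is arithmetic, and it leaves the use of the transform for sketching and straggler mitigation untouched. Our bounds are asymptotic; we did not optimize constants or run experiments.

We do not know whether any number of rounds hides the data in this model, or whether $d/\log^2N$ can be replaced by $d$ in the exponent. Our proof also does not cover adversaries who miss some blocks, or iterations with no permutations between rounds. Deliberate rounding, and fast orthonormal matrices without the structure in (2), are the natural candidates for a repair.

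## Appendix A: Proofs of Sections II and III

*Proof of Lemma 1.* The columns of $\mathbf H$ are the characters of $\mathbb F_2^n$, and $\mathbf G$ permutes them up to sign. Hence $\mathbf G\mathbf H=\mathbf H\mathbf G'$ with $\mathbf G'\in\mathcal S_N$. In particular, $\mathbf G$ preserves $\mathbf H\mathbb Z^N$.

The map $f\mapsto(M_I(f))_I$ is unitriangular, hence a bijection of $\mathbb Z^N$. By (2), $\mathbf H\mathbb Z^N$ therefore consists of the $y$ with $2^{|I|}\mid y_I$ for all $I$. It follows that
$$\Lambda_k=\big(\mathbb Z^N\cap2^{-k}\mathbf H\mathbb Z^N\big)+4\mathbb Z^N,$$
so $\mathbf G$ preserves $\Lambda_k$. Modulo 2, $\mathbf G$ is an affine substitution, which preserves $\mathrm{RM}_k$. ∎

*Proof of Lemma 2.* Suppose that $c$ has degree $j$, with $2\le j\le k-r+1$. Let $u^J$ be a monomial of $c$ with $|J|=j$. Let $F$ be the span of the monomials $u^I$ with $|I|=r$ and $I\cap J=\emptyset$. Then $\dim F=\binom{n-j}{r}>2s$.

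Take a nonzero $g\in F$. It does not involve the variables in $J$, and $u^J$ is the only monomial of $c$ containing all of them. Hence the monomials of $cg$ that contain all these variables are exactly those of $u^Jg$. They have degree $r+j\ge r+2$. So the map $g\mapsto cg+\mathrm{RM}_{r+1}$ is injective on $F$.

By (a), $C(V)$ has codimension $s$ in $\mathrm{RM}_r$, so $\dim(F\cap C(V))>s$. This space is mapped injectively into $C(V')/\mathrm{RM}_{r+1}$, which has dimension $s$ by (b). This is a contradiction. ∎

*Proof of Proposition 1.* We treat the running time, the permutation and the signs in turn.

*Running time.* Step 1 is a Smith normal form computation, which takes polynomial time [15]. Step 2 is linear algebra over $\mathbb F_2$.

For Step 4, write $\mathbf E=\mathrm{diag}((-1)^{\delta})$ with $\delta\in\{0,1\}^N$. Then $\mathbf Ey\equiv y+2\delta y\pmod4$. Hence $\mathbf Ey\in\Lambda_j$ if and only if $y_I$ is even for all $|I|\ge j+1$, and
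$$(\delta y)_I\equiv y_I/2\pmod2\qquad\text{for all }|I|\ge j+2.\tag{7}$$
These are linear equations in $\delta$ over $\mathbb F_2$, and it suffices to impose them on lattice bases.

*The permutation.* Let $R_0=\{c\in C(V'):c\cdot C(V)\subseteq C(V')\}$. By (a) and (b), $\mathrm{RM}_1\subseteq R_0$.

Conversely, let $c\in R_0$. If $r=1$, then $c\in\mathrm{RM}_k$ by (c). If $r\ge2$, then $c\cdot\mathrm{RM}_{r-1}\subseteq\mathrm{RM}_k$ by (c) and (d), and (1) applies. In both cases $c\in\mathrm{RM}_{k-r+1}$, so $c\in\mathrm{RM}_1$ by Lemma 2.

Thus $R$ is $\mathrm{RM}_1$ with its coordinates permuted by $\mathbf S$. The position that Step 3 assigns to a row is therefore an invertible affine function of its position before $\mathbf S$ was applied. This means that $\mathbf Q\mathbf S=\mathbf E_0\mathbf G$, for some $\mathbf G\in\mathcal G$ and some diagonal sign matrix $\mathbf E_0$.

*The signs.* By Lemma 1, the pair $(U,U')=(\mathbf GV,\mathbf GV')$ is readable. Hence $\mathbf E_0$ solves Step 4. Let $\mathbf E$ be any solution, and write $\mathbf E\mathbf E_0=\mathrm{diag}((-1)^c)$. We have $C(\mathbf QW)=C(U)$ and $C(\mathbf QW')=C(U')$. Subtracting the equations (7) for the two solutions gives
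$$c\cdot C(U)\subseteq\mathrm{RM}_{r+1}\subseteq C(U'),\qquad c\cdot C(U')\subseteq\mathrm{RM}_{k+1}.$$
The last inclusion, together with (b) and (1), gives $c\in\mathrm{RM}_{k-r}$. Lemma 2 then shows that $c\in\mathrm{RM}_1$. Therefore $\mathbf T\mathbf S=\mathbf E\mathbf E_0\mathbf G\in\mathcal G$. ∎

## Appendix B: Proofs of Section IV

*Proof of Lemma 3.* We prove the two inequalities separately.

*Smoothness.* Consider the following conditions on $L(\mathbf SW)=\mathbf SL(W)$:

- (S1) If $f\bmod2$ is nonconstant, then $M_I(f)$ is odd for some $|I|\le k$.
- (S2) If all entries of $f$ are odd, then $4\nmid M_I(f)$ for some $|I|\le k$.

We first show that they imply smoothness. Let $0\ne y\in L(\mathbf H\mathbf SW)$. Then $\mathbf Hy\in L(\mathbf SW)$. Dividing this vector by a power of two, we can write $y=2^{-e}\mathbf Hf$, with $e\in\mathbb Z$, $f\in L(\mathbf SW)$ and $f\not\equiv0\pmod2$. By (2),
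$$y_I=\pm2^{|I|-e}M_I(f).$$

If $f\bmod2$ is nonconstant, then (S1) and the integrality of the $y_I$ give $e\le k$. Hence $2^{|I|-k}\mid y_I$ for $|I|>k$, and $y\in\Lambda_k$.

Otherwise all entries of $f$ are odd, and (S2) gives $e\le k+1$. For $|I|<n$, the moment $M_I(f)$ is a sum of $2^{n-|I|}$ odd numbers, so it is even. Thus again $2^{|I|-k}\mid y_I$ for $k<|I|<n$. For $|I|=n$, the coefficient is divisible by $2^{n-k-1}$, hence by 4. So $y\in\Lambda_k$ in this case too.

The sum in (3) bounds the probability that (S1) fails. For (S2), the vectors $f\in L(W)$ with all entries odd fall into at most $2^m$ classes modulo 4. For each class, the random signs give $\mathbf Sf\equiv\mathbf 1+2\delta\pmod4$, with $\delta$ uniform in $\{0,1\}^N$. The parities $M_I(\delta)\bmod2$, for $|I|\le k$, are independent and uniform. So the corresponding moments of $\mathbf Sf$ all vanish modulo 4 with probability at most $2^{-\nu_k}$. This proves (3).

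*Fullness.* Lift a basis of $C_0$ to $f_1,\dots,f_{m-1}\in L(W)$. For an integer vector $f$ with even sum, define
$$\psi(f)=\Big(\tfrac12M_\emptyset(f),\ \big(M_I(f)\big)_{1\le|I|\le k}\Big)\in\mathbb Z^{\nu_k}.$$
Suppose that the vectors $\psi(\mathbf Sf_i)$ span $\mathbb F_2^{\nu_k}$ modulo 2. Then they generate a subgroup of $\mathbb Z^{\nu_k}$ of finite odd index. So for each $|J|\le k$, there is an $f\in L(\mathbf SW)$ for which $\psi(f)$ is an odd multiple of the unit vector at $J$.

By (2), the vector $2^{-\max(|J|,1)}\mathbf Hf$ has an odd coefficient at $J$, zero coefficients at the other sets of size at most $k$, and even coefficients at all larger sets. It lies in $L(\mathbf H\mathbf SW)$ and reduces to $u^J$. Hence $\mathbf H\mathbf SW$ is $k$-full.

If the vectors do not span, there is a nonzero pair $(\epsilon,g)$, with $\epsilon\in\mathbb F_2$, $g\in\mathrm{RM}_k$ and $g(0)=0$, such that
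$$\epsilon\cdot\tfrac12M_\emptyset(\mathbf Sf_i)+\langle g,\mathbf Sf_i\rangle\equiv0\pmod2\qquad\text{for all }i.$$
For $\epsilon=0$, the word $g$ is nonconstant, and this event has probability $\Pr[z_g\perp C_0]$.

For $\epsilon=1$, write $\mathbf S=\mathbf P\,\mathrm{diag}((-1)^\delta)$ and condition on $\mathbf P$. The second term is then fixed modulo 2. The first is $\frac12M_\emptyset(f_i)-\langle\delta,f_i\rangle$, and these parities are independent and uniform over $i$. So the event has probability $2^{1-m}$. Summing over the $2^{\nu_k-1}$ choices of $g$ completes the proof of (4). ∎

*Proof of Lemma 4.* (i) We have
$$\Pr[z\perp\mathcal C]=2^{-m}\sum_{g\in\mathcal C}\mathbb E(-1)^{\langle z,g\rangle}.$$
Constant words contribute at most $2^{1-m}$. Complementing $z$ or $g$ changes an expectation by at most a sign. So for the other terms we may assume that $w=pN$, and that $g$ has weight $j\in[\Delta,N/2]$.

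Then $\binom Nw\mathbb E(-1)^{\langle z,g\rangle}$ is the coefficient of $X^w$ in $(1-X^2)^j(1+X)^{N-2j}$. For $\xi=p/(1-p)$, its absolute value is at most $\xi^{-w}(1+\xi^2)^j(1+\xi)^{N-2j}$. Since $w$ is a mode of the binomial distribution with parameters $N$ and $p$, we also have $\binom Nw\ge\xi^{-w}(1+\xi)^N/(N+1)$. Therefore
$$\big|\mathbb E(-1)^{\langle z,g\rangle}\big|\le(N+1)\big(1-2p(1-p)\big)^j\le(N+1)e^{-p\Delta}.$$

(ii) Choose a set $J$ of $m$ coordinates on which $\mathcal C$ projects bijectively. Given $z$ outside $J$, exactly one filling of $J$ is orthogonal to $\mathcal C$, while $z_J$ is uniform among the $\binom mi$ fillings of some weight $i$. Hence
$$\Pr[z\perp\mathcal C]\le\sum_{i=0}^m\frac{\Pr[z_J\text{ has weight }i]}{\binom mi}\le(m+1)\max_a\Pr[z_J=a]\le(m+1)\Big(\frac{(1-p)N}{N-m}\Big)^m.$$
The claim follows from $(1-m/N)^m\ge1-m^2/N\ge1/2$.

(iii) The dual of $\mathrm{RM}_k$ contains $\mathbf 1$, so we may assume that $w\le N/2$. Its minimum distance is $2h+2$, so the probability is zero if $w<2h+2$. Otherwise, choose the support of $z$ by first choosing $w-h$ positions and then $h$ more. Any two completions are within distance $2h$, so at most one lies in the dual. The number of completions is $\binom{N-w+h}{h}\ge(1+N/(2h))^h$. ∎

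*Proof of Proposition 2.* For large $n$ we have $1<k_0\le n-3$ and $2s_0<n-k_0$, so the parameters are admissible. Put $m'=\nu_2+s_0=n^2/2+O(n)$.

By (3) and Lemma 4(iii) with $h=1$, condition (a) fails with probability at most
$$2^{-s_0}+2^{n+1-s_0}\cdot 2/N=5\cdot2^{-s_0}.$$
By (5), condition (c) fails with probability at most $3\cdot2^{m'-n^2}$. Condition (d) is vacuous.

For (b), let $\beta_g=\big|N^{-1}\sum_x(-1)^{g(x)}\big|$. By (4) and Lemma 4(ii), the failure probability is at most
$$2^{-s_0}+2m'\cdot2^{1-m'}\sum_g(1+\beta_g)^{m'-1},\tag{8}$$
where $g$ ranges over the nonconstant words of $\mathrm{RM}_2$. Each has $\beta_g\le1/2$. Also $\beta_g\le2^{-q/2}$, where $q$ is the rank of the alternating form associated with $g$ [14, Ch. 15].

If $q>4\log n$, then $\beta_g\le n^{-2}$, and the summand is at most $e$. There are at most $2^{2qn}$ binary $n\times n$ matrices of rank $q$, and the alternating form determines $g$ up to $\mathrm{RM}_1$. So only $2^{O(n\log n)}$ words have $q\le4\log n$. The sum in (8) is therefore at most
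$$e\,2^{\nu_2}+2^{O(n\log n)}(3/2)^{m'}=O(2^{\nu_2}).$$

Altogether, the failure probability is $O(n^22^{-s_0})=O(n^2N^{-2/5})$, which is below $\frac12N^{-1/3}$ for large $n$. ∎

*Proof of Proposition 3.* In (3), each word has $p\ge\Delta/N$, and $\mathrm{RM}_k$ is $2^{-k}N$-spread. By Lemma 4(i) and (6), each of the at most $2^m$ summands is at most $3\cdot2^{-\nu_k}$.

In (4), each word has $p\ge2^{-k}$, and $C_0$ is $\Delta$-spread of dimension $m-1$. So each of the at most $2^{\nu_k}$ summands is at most $5\cdot2^{-m}$. ∎

## Appendix C: Proofs of Section V

*Proof of Theorem 1.* The columns of $\mathbf Y$ and $\mathbf A$ satisfy the same linear relations. After a reordering that does not depend on the key, we may assume that the first $\rho$ columns are independent. Define
$$\mathbf X_0=\mathbf A,\qquad\mathbf X_j=\mathbf H\mathbf S_{j-1}\mathbf X_{j-1},$$
so that $\mathbf Y=\mathbf S_t\mathbf X_t$. Note that $\mathbf S_{j-1}$ is independent of $\mathbf X_0,\dots,\mathbf X_{j-1}$.

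*The attack.* Start from $\mathbf Y_t=\mathbf Y$. For $j=t,\dots,1$, run Algorithm 1 on $\mathbf Y_j$, with parameters given below, to obtain $\mathbf T_j$. Then set $\mathbf Y_{j-1}=\mathbf H^{-1}\mathbf T_j\mathbf Y_j$. Finally, output
$$\mathbf\Pi'=\hat{\mathbf H}\mathbf T_1\cdots\hat{\mathbf H}\mathbf T_t.$$
Over a common denominator, the entries grow by $O(n)$ bits per step, so the running time is polynomial.

Call round $j$ *good* if the two spans of Step 1, formed from $\mathbf X_j$, are a readable pair. Suppose that all rounds are good. We claim that $\mathbf Y_j=\mathbf S_j'\mathbf X_j$ with $\mathbf S_j'\in\mathcal S_N$. This holds for $j=t$, with $\mathbf S'_t=\mathbf S_t$. If it holds for $j$, then $\mathbf T_j\mathbf S_j'\in\mathcal G$ by Proposition 1. By Lemma 1 it then holds for $j-1$, with
$$\mathbf S_{j-1}'=\big(\hat{\mathbf H}\mathbf T_j\mathbf S_j'\hat{\mathbf H}\big)\mathbf S_{j-1}.$$
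Unrolling this recursion gives $\mathbf\Pi'\mathbf\Pi=\mathbf S_0'\in\mathcal S_N$. It remains to bound the probability that some round is not good.

*Part (a).* Use the parameters $(1,k_0,s_0)$ in every round. They need $\nu_2+s_0\le n^2$ columns. Proposition 2 and a union bound give the claim.

*Parameters for part (b).* Use $(1,k_0,s_0)$ for round 1. For the other rounds use $(r,r+2,s)$, where $r$ is the largest integer with $2\nu_{r+1}\le\rho$, and
$$s=\Big\lfloor\tfrac13\tbinom{n-3}{r}\Big\rfloor.$$
Since $2\nu_3\le n^3$, we have $r\ge2$. Since $\binom n{\lfloor n/8\rfloor}\ge8^{\lfloor n/8\rfloor}>N^{1/3}$ for large $n$, we have $r+2\le n/8$. The parameters are therefore admissible. The dimensions $m=\nu_r-s$ and $m'=\nu_{r+1}+s$ satisfy $m'\le\rho$, and
$$m-\nu_{r-1}\ge s,\qquad\nu_r-m=s,\qquad m'-\nu_{r+1}=s,\qquad\nu_{r+2}-m'\ge s.\tag{9}$$

Next we bound $s$ from below. As $r\le n/8-2$, we have $\binom{n-3}r\ge(7/8)^3\binom nr$, so $s\ge\frac17\binom nr$ for large $n$. The maximality of $r$ gives
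$$\rho<2\nu_{r+2}\le4\tbinom n{r+2}\le\tfrac{n^2}3\tbinom nr.$$
Also $\binom nr\ge\binom n2$. Hence $s\ge3\rho/(7n^2)$ and $s\ge n^2/15$, and so
$$s\ge(n^2+\rho/n^2)/30.\tag{10}$$

*The first round.* Let $V_j\subseteq V_j'$ be the spans of the first $m$ and the first $m'$ columns of $\mathbf X_j$, and put $\Delta=N/(4\rho)$. By (5) with $k=\lceil\log(2\rho)\rceil$, the code $C(V_1')$ is $\Delta$-spread, except with probability at most $3\cdot2^{-\rho}$. Combining this with Proposition 2, round 1 is good and $C(V_1')$ is $\Delta$-spread, except with probability at most $N^{-1/3}$.

*The later rounds.* Let $j\ge2$, and condition on a history in which $C(V_{j-1}')$ is $\Delta$-spread. Its subcode $C(V_{j-1})$ is then $\Delta$-spread too. For every $k\le r+2$,
$$2^{-k}\Delta\ge\tfrac14N^{1-1/3-1/8}=\tfrac14N^{13/24},\qquad\max(m',\nu_k)\le nN^{1/3}.$$
So (6) holds for both subspaces when $n$ is large. By Proposition 3 and (9), the four conditions of Definition 3 hold for $(V_j,V_j')$, except with probability at most $20\cdot2^{-s}$.

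When they hold, round $j$ is good and $V_j'$ is $(r+2)$-smooth. Since $2^{r+2}\le2\nu_{r+1}\le\rho$, the code $C(V_j')$ is again $\Delta$-spread, and the induction continues.

The total failure probability is at most $N^{-1/3}+20\,t\,2^{-s}$. By (10), this is at most the bound in part (b) for large $n$. ∎
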